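\documentclass[11pt,a4paper]{article}
\usepackage{enumerate,paralist}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{float}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\emax}{e_{\max}}
\newcommand{\tab}{\hspace{5mm}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{\Large Excess Scaling Without Empty Phases Is Strongly Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many scaling phases the Excess-Scaling maximum flow algorithm (Ahuja \& Orlin, 1989) needs when capacities are arbitrary and empty phases are skipped. On a network with $n$ vertices and $m$ arcs, we show that it has $O(n^2\log_\beta n)$ phases and runs in $O(n^3\log_\beta n)$ time, where $\beta=\lceil n^2/m\rceil$. The algorithm is therefore strongly polynomial without contraction, compact networks, or dynamic trees. To our knowledge, this is the first bound on its running time that does not depend on the capacities.

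When $m=O(n^{2-\epsilon})$ for a fixed $\epsilon>0$, the bounds are $O(n^2)$ phases and $O(n^3)$ time, and both are tight. We construct networks of degree at most five on which the algorithm, started from exact distance labels and given suitable adjacency lists, has $\Omega(n^2)$ phases and makes $\Omega(n^3)$ nonsaturating pushes. This lower bound holds for every rule for selecting active vertices. It also survives global relabeling and complete discharging, two of the devices used by Mehta (2013) in an argument for $O(m^{1/2})$ phases.
\end{abstract}

\section{Introduction}

The maximum flow problem has been a testing ground for algorithmic techniques since the work of Ford and Fulkerson \cite{ford56}; see \cite{ahuja93} for its history. Two lasting techniques are scaling and the push-relabel method of Goldberg and Tarjan \cite{gold88}. The Excess-Scaling algorithm of Ahuja and Orlin \cite{ahuja89} combines them. It keeps an upper bound $\Delta$ on the excesses, works only at vertices whose excess is above $\Delta/2$, and halves $\Delta$ when none is left. With integer capacities of at most $U$, it has $O(\log U)$ phases and takes $O(nm+n^2\log U)$ time. Ahuja, Orlin and Tarjan \cite{ahuja89-2} improved the dependence on $U$.

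Several strongly polynomial algorithms descend from it, and each adds machinery. Cheriyan, Hagerup and Mehlhorn \cite{chm96} and King, Rao and Tarjan \cite{king94} insert the arcs in order of capacity and use dynamic trees. Orlin and Gong \cite{og19} contract abundant cycles and allow negative excesses, and obtain $O(m\log n)$ phases. Mehta \cite{mehta13} runs each phase on a compact network in the style of Orlin \cite{orlin13}. He also completely discharges the vertices that begin a phase active, recomputes the labels between phases, and lets $\Delta$ drop directly to the largest excess, rounded up to a power of two. He argues that on bounded-degree networks this gives $O(m)$ active vertices across all phases, and $O(m^{1/2})$ phases \cite[Theorem 4.1 and Lemma 7.1]{mehta13}.

The last of these modifications merely skips the phases in which nothing would happen. This suggests a basic question. \emph{If we make only that change, how many phases and how many active vertices does Excess-Scaling have?} It is not evident that either number is bounded in terms of $n$ and $m$. The generic $O(n^2m)$ bound of \cite{gold88} does not apply, since it requires every nonsaturating push to empty its vertex. Moreover, the analogous augmenting path method, which always takes a path of largest capacity, need not terminate on real capacities \cite{quey80}.

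\paragraph*{Our contribution}
We answer the question up to a constant factor when $m=O(n^{2-\epsilon})$ for a fixed $\epsilon>0$, and up to a factor $O(\log n)$ in general. Let $\beta=\lceil n^2/m\rceil$. For all real capacities and all ways of breaking ties, the number of phases and the total number of vertices that begin a phase active are $O(n^2\log_\beta n)$. The running time is $O(n^3\log_\beta n)$ (Theorem \ref{thm:upper}).

Conversely, there are networks of degree at most five that force $\Omega(n^2)$ phases and $\Omega(n^3)$ nonsaturating pushes (Theorem \ref{thm:lower}). This bound assumes exact initial labels and prescribed adjacency lists, but the rule for selecting active vertices is arbitrary. If the scaling factor is a power of two $K$, the bounds become $\Omega(n^2/\log K)$ and $\Omega(n^3/\log K)$.

The lower bound shows that Mehta's update of $\Delta$, complete discharging, and global relabeling do not by themselves yield either of his two bounds (Corollary \ref{cor:variants}). We do not analyze his pseudoarcs or his second distance label. It also shows that the additional machinery of \cite{og19} saves a factor $\Omega(n/\log n)$ in the worst-case number of phases on sparse networks.

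These are results about a classical algorithm, and they do not give a faster way to compute a maximum flow. Time $O(nm)$ is achievable \cite{king94,orlin13,dosv25}, as is $m^{1+o(1)}$ for polynomially bounded integer capacities \cite{chen22}. The closest precedent is the work of Cheriyan and Maheshwari \cite{cm89}, who found the exact worst cases of the FIFO, LIFO and highest-label rules.

\paragraph*{Our approach}
For the upper bound we place a \emph{token} on every vertex that has excess. Tokens are created only by saturating pushes, and all the quantities of interest are controlled by the number of tokens that reach the source or the sink. This already gives $O(nm)$ phases. To do better, we compare the capacity of a saturated arc with $\Delta$. If the capacity is large, saturating the arc again requires cancelling a large amount of flow, and relabelings pay for all cancelled flow. This step is close in spirit to the count of saturating pushes in \cite{chm96}. If the capacity is small, the token usually has to wait until $\Delta$ comes down to its size. We charge the vertex at which it waits to a relabeling.

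For the lower bound we make the algorithm produce its own scales. A single large excess tours a chain of $\Theta(n)$ gadgets and leaves behind the amounts $\epsilon,2\epsilon,4\epsilon,\ldots$, each of which later needs its own phase. A tour raises the labels by only two, so it can be repeated $\Theta(n)$ times. Exits that saturate in order of increasing length go back to Zadeh \cite{zadeh72}. Using reverse arcs to subtract one number from another goes back to the nonterminating examples for augmenting paths; see \cite{zwick95}.

\paragraph*{Major Results}
The two theorems rest on the following statements.
\begin{enumerate}[(1)]
\item If $D$ tokens reach the source or the sink, there are $O(D+n)$ active vertices across all phases and $O(nD+n^2)$ nonsaturating pushes (Lemma \ref{lem:deliver}).
\item There are $O(n^2)$ saturating pushes on arcs whose capacity, summed over both directions, is at least $\Delta/2$ (Lemma \ref{lem:heavy}).
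\item The remaining arcs account for $O(n^2\log_\beta n)$ of the $D$ tokens (Lemma \ref{lem:light}).
\item On the network of Section \ref{sec:lower}, a single phase creates excesses of $\Theta(n)$ different magnitudes (Lemma \ref{lem:tour}). Discharging them prepares the network to do so again (Lemma \ref{lem:drain}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}
A \emph{flow network} has $n$ vertices, including a source $s$ and a sink $t$, and $m\geq 1$ arcs with nonnegative real capacities. The vertices other than $s$ and $t$ are \emph{internal}. There are no loops or parallel arcs. The reverse of every arc is present, possibly with capacity zero, and is counted in $m$. Thus $\beta=\lceil n^2/m\rceil$ satisfies $2\leq\beta\leq n^2$ and $\beta m\leq 2n^2$. The \emph{degree} of a vertex is its number of neighbors.

Given a preflow, $e(u)\geq 0$ is the \emph{excess} of an internal vertex $u$, and $\emax$ is the largest such excess. We write $r(u,v)$ for the residual capacity of $(u,v)$, and call the arc \emph{residual} if $r(u,v)>0$. As in \cite{mehta13}, we put
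$$\gamma(u,v)=r(u,v)+r(v,u).$$
This number does not depend on the preflow.

A labeling $d$ by nonnegative integers is \emph{valid} if $d(s)=n$, $d(t)=0$, and $d(u)\leq d(v)+1$ for each residual arc $(u,v)$. A residual arc is \emph{admissible} if $d(u)=d(v)+1$. A valid labeling is \emph{exact} if the label of each internal vertex is its residual distance to $t$. No label of an exact labeling can be raised without losing validity.

\subsection{The Push-Relabel Algorithm and Scaling}
During a phase with parameter $\Delta$, an internal vertex $u$ is \emph{active} if $e(u)>\Delta/2$.

\begin{figure}[H]
\begin{framed}
\begin{alg}\label{alg:es} Excess-Scaling with empty phases skipped.\end{alg}
\begin{compactenum}[1.]
\item Saturate all arcs leaving $s$, and choose a valid labeling with labels at most $2n$;
\item \textbf{while} $\emax>0$ \textbf{do}
\item \tab $\Delta:=2^{\lceil\log_2\emax\rceil}$ \quad (alternatively, $\Delta:=\emax$ in every phase);
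\item \tab \textbf{while} some vertex is active \textbf{do}
\item \tab\tab Let $u$ be an active vertex of least label;
\item \tab\tab \textbf{if} some arc $(u,v)$ is admissible \textbf{then}
\item \tab\tab\tab push $\min\{e(u),\,r(u,v),\,\Delta-e(v)\}$ units along $(u,v)$;
\item \tab\tab \textbf{else} relabel: $d(u):=1+\min\{d(v)\mid r(u,v)>0\}$;
\end{compactenum}
\end{framed}
\end{figure}

The term $\Delta-e(v)$ is omitted when $v\in\{s,t\}$. A push is \emph{saturating} if it moves $r(u,v)$ units. We count the operations of line 1 as saturating pushes that precede the first phase. Between phases we also permit \emph{global relabeling}, by which we mean any increase of labels that keeps them valid and at most $2n$.

Number the phases $0,1,2,\ldots$, and let $\Delta_i$ be the parameter of phase $i$. Under either rule in line 3, every phase begins with an active vertex, and $\Delta_{i+1}\leq\Delta_i/2$. Hence
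\begin{equation}\label{eq:geom}
\sum_{i\leq j}\Delta_j/\Delta_i\leq 2\quad\text{for every } j.
\end{equation}

We use two standard lemmas. Their proofs do not require integrality and are unaffected by global relabeling.

\begin{lem}[\cite{gold88}]\label{lem:gt}
The labels stay valid, never decrease, and never exceed $2n$. Between two saturating pushes on $(u,v)$ there is a push on $(v,u)$, and both $d(u)$ and $d(v)$ increase. There are at most $nm$ saturating pushes. If no internal vertex has excess, the flow is maximum.
\end{lem}

\begin{lem}[\cite{ahuja89}]\label{lem:ao}
During a phase no excess exceeds $\Delta$, and every nonsaturating push moves at least $\Delta/2$ units.
\end{lem}

Let $R_i$ be the total increase of the labels in phase $i$, including any global relabeling that follows it. By Lemma \ref{lem:gt}, $\sum_i R_i\leq 2n^2$.

\section{Tokens}\label{sec:tokens}

Call a nonsaturating push into $s$ or $t$ a \emph{delivery}, and let $V_A^i$ be the set of vertices that are active at the start of phase $i$. We first show that it suffices to count deliveries.

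\begin{lem}[Delivery Lemma]\label{lem:deliver}
Every phase is finite. If the first $P$ phases contain $D$ deliveries, then
$$P\leq\sum_{i<P}|V_A^i|\leq 4D+10n,$$
and these phases contain at most $8nD+24n^2$ nonsaturating pushes.
\end{lem}
\begin{proof}
Let $E_i$ be the total excess at the start of phase $i$. Consider the potential $\sum_u e(u)d(u)/\Delta_i$ of \cite{ahuja89}, summed over the internal vertices. It starts the phase at no more than $2nE_i/\Delta_i$. Relabelings add at most $R_i$, no push increases it, and each nonsaturating push decreases it by at least $1/2$. So phase $i$ has at most $4nE_i/\Delta_i+2R_i$ nonsaturating pushes, and it is finite by Lemma \ref{lem:gt}.

The quantity $E_i$ is the amount pushed into $s$ and $t$ in phases $i,\ldots,P-1$, plus a remainder of at most $n\Delta_{P-1}/2$. A push in phase $j$ moves at most $\Delta_j$. At most $2n$ pushes into $s$ or $t$ are saturating, because the labels of $s$ and $t$ never change. By (\ref{eq:geom}),
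$$\sum_{i<P}E_i/\Delta_i\leq 2(D+2n)+n=2D+5n.$$
The first claim follows from $1\leq|V_A^i|\leq 2E_i/\Delta_i$. Summing the bound on nonsaturating pushes over the phases gives the second.
\end{proof}

A nonsaturating push from $u$ to $v$ is of one of two kinds. It is \emph{emptying} if it moves $e(u)$ units. Otherwise it is \emph{capped}: it moves $\Delta-e(v)<e(u)$ units and leaves $u$ with $e(u)+e(v)-\Delta$. This amount is positive and at most the excess that $v$ had before the push.

For the analysis, we keep one \emph{token} on each internal vertex with positive excess. The \emph{size} of a token is the excess of its vertex. A push from $u$ to $v$ acts on the tokens as follows.
\begin{itemize}
\item \emph{Saturating.} If $v$ is internal, the token at $v$ \emph{receives} the push, a new token being created there if necessary. The token at $u$ stays, and is destroyed if $u$ has no excess left.
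\item \emph{Emptying.} The token at $u$ is \emph{sent} to $v$, and any token already at $v$ is destroyed. If $v\in\{s,t\}$, the token that was sent is \emph{delivered} and leaves the network.
\item \emph{Capped.} The token at $u$ is \emph{sent} to $v$, and the token at $v$ is \emph{displaced} to $u$.
\end{itemize}

Each delivery uses up a token, and at most $nm$ tokens are ever created. Lemma \ref{lem:deliver} therefore gives a first bound, which we will need later.

\begin{corr}\label{cor:crude}
Algorithm \ref{alg:es} stops with a maximum flow after at most $4nm+10n$ phases.
\end{corr}

The \emph{key push} of a delivered token is the largest saturating push that it receives before it is first sent, with ties broken arbitrarily. Distinct tokens have distinct key pushes.

\begin{lem}\label{lem:key}
If the key push of a token is on $(u,v)$ and the token is first sent in phase $j$, then $\Delta_j<2nm\,\gamma(u,v)$.
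\end{lem}
\begin{proof}
Displacement does not increase the size of a token. So until it is first sent, a token grows only by receiving saturating pushes. It receives at most $nm$ of these, each of at most $\gamma(u,v)$ units. When it is sent, its size exceeds $\Delta_j/2$.
\end{proof}

An arc $(u,v)$ is \emph{heavy} during a phase if $\gamma(u,v)\geq\Delta/2$, and \emph{light} otherwise. A heavy arc remains heavy. The next two sections count the key pushes on each kind of arc.

\section{Heavy Arcs}\label{sec:heavy}

We begin by showing that relabelings pay for all flow that is pushed and later taken back.

\begin{lem}[Cancellation Lemma]\label{lem:cancel}
Let $F_i(u,v)$ be the total amount pushed along $(u,v)$ from the start of phase $i$ onward. Then, summing over unordered pairs of adjacent vertices,
$$\sum_{\{u,v\}}2\min\{F_i(u,v),F_i(v,u)\}\leq\sum_{j\geq i}\Delta_jR_j.$$
\end{lem}
\begin{proof}
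Let $d_0$ be the labeling at the start of phase $i$, and let
$$\Theta=\sum_{u\text{ internal}}e(u)\,\bigl(d(u)-d_0(u)\bigr).$$
Then $\Theta$ starts at zero and is never negative. Label increases add at most $\sum_{j\geq i}\Delta_jR_j$ to it. A push of $\delta$ units along an admissible arc $(u,v)$ changes it by $-\delta(1-d_0(u)+d_0(v))$. This also holds for $v\in\{s,t\}$, where $d(v)=d_0(v)$.

Fix a pair, named so that $F=F_i(u,v)\geq F'=F_i(v,u)$. All pushes on this pair together change $\Theta$ by
$$-(F+F')+(F-F')\bigl(d_0(u)-d_0(v)\bigr).$$
If $F>F'$, then $(u,v)$ was residual at the start of phase $i$, and so $d_0(u)-d_0(v)\leq 1$. In every case the change is at most $-2F'$. The lemma follows by summing over the pairs.
\end{proof}

\begin{lem}\label{lem:heavy}
The phases contain at most $m+8n^2$ saturating pushes on heavy arcs.
\end{lem}
\begin{proof}
Call a push on an arc \emph{undone} if it moves at least $\Delta/2$ units and there is a later saturating push on the reverse arc. Suppose that phase $i$ has $q$ undone pushes on $(u,v)$. Then $F_i(u,v)\geq q\Delta_i/2$. Since $r(v,u)$ falls to zero after the last of them, $F_i(v,u)\geq q\Delta_i/2$ as well. Counting both directions, phase $i$ has at most $4\min\{F_i(u,v),F_i(v,u)\}/\Delta_i$ undone pushes on the pair $\{u,v\}$. By Lemma \ref{lem:cancel} and (\ref{eq:geom}), the total number of undone pushes is at most
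$$\sum_i\frac{2}{\Delta_i}\sum_{j\geq i}\Delta_jR_j\leq 4\sum_jR_j\leq 8n^2.$$

Now take two consecutive saturating pushes on $(u,v)$, both made while the arc is heavy. After the first, $r(v,u)=\gamma(u,v)$, and the next push on this pair is on $(v,u)$. That push either is nonsaturating or moves $\gamma(u,v)$ units. In both cases it moves at least $\Delta/2$, so it is undone. Thus, apart from one push per arc, each saturating push on a heavy arc can be charged to its own undone push.
\end{proof}

\section{Light Arcs}\label{sec:light}

Lemma \ref{lem:cancel} says little about light arcs, since they carry so little flow. Here we count tokens directly.

\subsection{Relabeled Vertices}
Let $I$ be an interval of consecutive phases. At any moment during $I$, let $H$ be the set of vertices whose labels have increased since the start of $I$. This set only grows, and it contains neither $s$ nor $t$. Let $h(I)$ be its size at the end of $I$. For any family of disjoint intervals,
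\begin{equation}\label{eq:h}
\sum_I h(I)\leq 2n^2.
\end{equation}

\begin{lem}\label{lem:closed}
If $(u,v)$ is admissible and $v\in H$, then $u\in H$.
\end{lem}
\begin{proof}
Suppose $u\notin H$. At the start of $I$ we had $d(u)\geq d(v)+2$, so $(u,v)$ was not residual. There has therefore been a push on $(v,u)$ since then, at which time $d(v)=d(u)+1$. But now $d(v)=d(u)-1$, and $d(u)$ has not changed. This is impossible, because labels never decrease.
\end{proof}

\begin{lem}[Waiting Lemma]\label{lem:wait}
Let $\Gamma$ be a set of arcs. At most $|\Gamma|+3h(I)$ delivered tokens both receive their key push during $I$ on an arc of $\Gamma$, and are not sent before the last phase of $I$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:gt}, each arc is saturated at most once during $I$ while its head is outside $H$. This accounts for at most $|\Gamma|$ tokens.

Each of the other tokens is at a vertex of $H$ just after its key push. It is never destroyed, since it is eventually delivered. By Lemma \ref{lem:closed}, displacement keeps it in $H$. So either it is in $H$ at the end of $I$, or it is sent from a vertex of $H$ to a vertex outside $H$ during the last phase of $I$. There are at most $h(I)$ tokens of the first kind.

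Let $\Delta$ be the parameter of that last phase. By Lemma \ref{lem:closed}, no flow is pushed into $H$ from outside. Each vertex contributes at most $\Delta$ units of excess to $H$, either at the start of the phase or at the moment it joins $H$. Hence at most $h(I)\Delta$ units leave $H$ during the phase. Each nonsaturating push moves at least $\Delta/2$, so there are at most $2h(I)$ tokens of the second kind.
\end{proof}

\subsection{Counting Across All Phases}

\begin{lem}\label{lem:light}
There are $O(n^2\log_\beta n)$ delivered tokens whose key push is on a light arc.
\end{lem}
\begin{proof}
For an arc $a$, let $T(a)$ be the first phase with $\Delta<2nm\,\gamma(a)$, if there is one. Consider a delivered token whose key push is in phase $i$, on an arc $a$ that is light in that phase. By Lemma \ref{lem:key}, $T(a)$ exists, and the token is not sent before phase $T(a)$.

\emph{Case 1: $i\geq T(a)$.} Then $a$ belongs to
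$$\Gamma_i=\{a\mid 2\gamma(a)<\Delta_i<2nm\,\gamma(a)\}.$$
Each arc lies in at most $1+\log_2(nm)$ of these sets. Apply Lemma \ref{lem:wait} to each interval $\{i\}$ with $\Gamma=\Gamma_i$. By (\ref{eq:h}), this case covers at most $m(1+\log_2(nm))+6n^2$ tokens.

\emph{Case 2: $i<T(a)$.} Let $P$ be the number of phases, and let $L=\lceil\log_\beta P\rceil$. For $0\leq\ell\leq L$, put two phases in the same \emph{block of level $\ell$} if their indices have the same quotient on division by $\beta^\ell$. The blocks of level $0$ are single phases, and there is one block of level $L$. For a block $I$ of level $\ell<L$, let $\Gamma_I$ be the set of arcs $a$ for which $T(a)$ lies in the block of level $\ell+1$ that contains $I$. At each level, an arc belongs to at most $\beta$ of the sets $\Gamma_I$.

Take the highest level at which $i$ and $T(a)$ lie in different blocks, and let $I$ be the block of that level containing $i$. Then $a\in\Gamma_I$. Moreover, $I$ ends before phase $T(a)$, so the token has not been sent by the end of $I$. It is therefore counted by Lemma \ref{lem:wait} for $I$ and $\Gamma_I$. Summing over the blocks of every level, this case covers at most $L(\beta m+6n^2)\leq 8n^2L$ tokens.

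By Corollary \ref{cor:crude}, $P=O(n^3)$. As $\log_\beta n\geq 1/2$, we get $L=O(\log_\beta n)$. Finally, $m\log_2 n\leq\beta m\log_\beta n\leq 2n^2\log_\beta n$.
\end{proof}

\section{Analysis of the Algorithm}

\begin{thm}\label{thm:upper}
For arbitrary real capacities and arbitrary choices in lines 5 and 6, with or without global relabeling, Algorithm \ref{alg:es} satisfies
$$\sum_i|V_A^i|=O(n^2\log_\beta n).$$
It has $O(n^2\log_\beta n)$ phases and makes $O(n^3\log_\beta n)$ pushes. Without global relabeling, its standard implementation runs in $O(n^3\log_\beta n)$ time, counting arithmetic operations and the rounding in line 3 at unit cost.
\end{thm}
\begin{proof}
The key push of a delivered token is one of the at most $n$ pushes of line 1, a push on a heavy arc, or a push on a light arc. By Lemmas \ref{lem:heavy} and \ref{lem:light}, there are $O(n^2\log_\beta n)$ deliveries. The bounds on active vertices, phases and pushes follow from Lemmas \ref{lem:deliver} and \ref{lem:gt}.

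As in \cite{ahuja89}, we find admissible arcs with current-arc pointers and keep the active vertices in buckets indexed by label. Scanning arcs and relabeling take $O(nm)$ time in total, in addition to $O(1)$ per push. Computing $\emax$ and filling the buckets take $O(n)$ time per phase. The least label of an active vertex drops by at most one per push, so tracking it takes $O(1)$ time per operation and $O(n)$ per phase.
\end{proof}

With the rule $\Delta:=\emax$, the algorithm uses only additions, subtractions and comparisons. On integer input, all its flow quantities are integers of magnitude $O(nU)$. It is thus strongly polynomial in the strict sense.

\section{A Matching Lower Bound for Bounded-Degree Networks}\label{sec:lower}

We prove the lower bound for a wider class of algorithms, modeled on the larger scaling factors of \cite{ahuja89-2,og19}. Let $K=2^\kappa$, where $\kappa\geq 1$ is an integer. A \emph{$K$-scaling run} is a terminating execution of Algorithm \ref{alg:es} with the following changes and conventions.
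\begin{itemize}
\item A vertex is active if its excess exceeds $\Delta/K$. In line 3, $\Delta$ may be any power of two with $\emax\leq\Delta<K\emax$.
\item In line 5, any active vertex may be selected.
\item The initial labeling is exact. Global relabeling between phases is optional.
\item Each push uses the first admissible arc in the adjacency list of its tail. This is the arc found by a current-arc pointer.
\end{itemize}

\subsection{Creating the Network}
Fix an integer $k\geq 2$. For $1\leq j\leq k+1$, put
$$\epsilon_j=(2^{k+2}K^2)^{k+1-j},\qquad Y_j=2^{k+1}K\epsilon_j.$$
These are powers of two, and $Y_{j+1}=\epsilon_j/(2K)$. A \emph{wide} arc has capacity $16Y_1$. A \emph{link} is a pair of opposite wide arcs. Any reverse arc not mentioned below has capacity zero. The network $G_k$ has the following parts.

\begin{itemize}
\item \emph{Two collectors.} These are paths of wide arcs $t_{k+1}\to\cdots\to t_1\to t$ and $t'_{k+1}\to\cdots\to t'_1\to t$. We write $t_0=t'_0=t$.
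\item \emph{Two rails.} These are paths of links $a_{-3k},\ldots,a_{k+1}$ and $b_0,\ldots,b_{k+1}$.
\item \emph{Taps.} For $1\leq j\leq k+1$ there are arcs $(a_j,t'_j)$ and $(b_j,t'_j)$, each of capacity $\epsilon_j$. For $1\leq j\leq k$ there is a \emph{main tap} $(a_{j+1},t_{j+1})$ of capacity $Y_j-2\epsilon_j-Y_{j+1}$. The \emph{index} of a tap is the common subscript of its ends.
\item \emph{Cells.} Put $g_0=b_0$. For $1\leq i\leq k$, cell $i$ has vertices $x_i,y_i,z_i,p_i,q_i,w_i,g_i$, where $g_k$ is identified with $a_{-3k}$. The cell has the links
\begin{gather*}
g_{i-1}x_i,\quad g_{i-1}y_i,\quad g_{i-1}z_i,\quad y_ip_i,\quad y_iq_i,\quad x_iq_i,\\
x_iw_i,\quad z_iw_i,\quad p_ig_i,\quad w_ig_i,\quad p_ia_{2-3i},
\end{gather*}
and two wide \emph{one-way} arcs, $(p_i,x_i)$ and $(z_i,p_i)$.
\item \emph{The source arc} $(s,a_1)$, of capacity $Y_1$.
\end{itemize}
There are $n=14k+7$ vertices, each of degree at most five. The adjacency lists begin as shown below. Entries for arcs that do not exist are omitted, and all remaining neighbors follow in any order.

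\begin{center}
\begin{tabular}{ll|ll}
vertex & list begins & vertex & list begins\\ \hline
$t_i$ & $t_{i-1}$ & $x_i$ & $p_i,\ w_i,\ g_{i-1}$\\
$t'_i$ & $t'_{i-1}$ & $y_i$ & $q_i$\\
$a_i\ (i>-3k)$ & $t_i,\ t'_i,\ a_{i-1},\ a_{i+1}$ & $z_i$ & $p_i,\ w_i$\\
$b_i\ (i>0)$ & $t'_i,\ b_{i-1},\ b_{i+1}$ & $p_i$ & $z_i,\ a_{2-3i},\ x_i,\ y_i$\\
$g_0$ & $x_1,\ b_1$ & $q_i$ & $x_i$\\
$g_i\ (0<i<k)$ & $x_{i+1},\ p_i$ & $w_i$ & $g_i,\ z_i$\\
$g_k$ & $a_{1-3k},\ p_k$ & &
\end{tabular}
\end{center}

We will follow the run for $k$ rounds. In round $j$, at most $4Y_j$ units are pushed between any two vertices: three pushes of at most $Y_j$ in Lemma \ref{lem:tour}, and at most $Y_j$ in total in Lemma \ref{lem:drain}. Since $\sum_j4Y_j<8Y_1$, no wide arc is saturated during these rounds.

\subsection{Labelings}
For $1\leq j\leq k+1$, define a labeling $d_j$ by $d_j(s)=n$ and
\begin{align*}
d_j(t_i)=d_j(t'_i)&=i, & d_j(x_i)=d_j(y_i)=d_j(z_i)&=2j+3i-1,\\
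d_j(a_i)=d_j(b_i)&=j+1+|i-j|, & d_j(p_i)=d_j(q_i)=d_j(w_i)&=2j+3i,\\
&& d_j(g_i)&=2j+3i+1.
\end{align*}
These definitions agree at $g_0=b_0$ and at $g_k=a_{-3k}$. Every internal label is at most $5k+3$, so no arc into $s$ is admissible. One obtains $d_{j+1}$ from $d_j$ by adding two to the labels of all cell vertices and of all $a_i,b_i$ with $i\leq j$.

\begin{lem}\label{lem:exact}
Suppose that all wide arcs are residual, the source arc and all taps of index less than $j$ are saturated, and the taps into $t'_i$ are residual for all $i\geq j$. Then $d_j$ is exact.
\end{lem}
\begin{proof}
The ends of each wide arc have labels that differ by one. A residual tap descends by one, and the reverse of a tap or of the source arc ascends. So $d_j$ is valid. It remains to find an admissible arc leaving each internal vertex. For $a_i$ and $b_i$, take the tap into $t'_i$ if $i\geq j$, and the link to $a_{i+1}$ or $b_{i+1}$ otherwise. Each collector vertex and each cell vertex has a wide arc to a vertex whose label is one less.
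\end{proof}

We say that the run is in \emph{state $j$} when a phase is about to begin and the following hold.
\begin{compactitem}
\item The labeling is $d_j$, and the only excess is $e(a_j)=Y_j$.
\item The source arc, all taps of index less than $j$, and the main tap of index $j$ (if there is one) are saturated.
\item The other taps and all the one-way arcs of the cells carry no flow.
\end{compactitem}
By Lemma \ref{lem:exact}, every $K$-scaling run begins in state $1$.

\subsection{Creating Many Scales in One Phase}

\begin{lem}[Tour Lemma]\label{lem:tour}
Let $1\leq j\leq k$, and write $\epsilon=\epsilon_j$. The phase that begins in state $j$ ends as follows.
\begin{compactenum}[\upshape (i)]
\item The labeling is $d_{j+1}$.
\item The only excesses are $2^{i-1}\epsilon$ at $p_i$, for $1\leq i\leq k$, and $2\epsilon$ at $t'_j$.
\item All taps of index at most $j$ are saturated, and the main tap of index $j+1$ has residual capacity $(2^k-1)\epsilon-Y_{j+1}$. The other taps and the one-way arcs of the cells carry no flow.
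\end{compactenum}
\end{lem}
\begin{proof}
Since $\Delta$, $K$ and $Y_j$ are powers of two with $Y_j\leq\Delta<KY_j$, we have
$$2^{k+1}\epsilon\leq\Delta/K\leq Y_j/2.$$
In the sequence of operations below, until the final push into $t$, one vertex holds at least $Y_j-(2^k+1)\epsilon>Y_j/2$ units. We call this excess the \emph{carrier}. Every other vertex holds at most $2^k\epsilon$. So exactly one vertex is active, and the run has no choices to make. The total excess is at most $\Delta$, so the term $\Delta-e(v)$ never restricts a push. To \emph{raise} a vertex will mean to relabel it, increasing its label by two.

\textbf{Step 1: up the first rail.} The carrier saturates $(a_j,t'_j)$, which reduces it to $X=Y_j-\epsilon$. Every residual arc leaving $a_j$ now ascends. So $a_j$ is raised, and the carrier moves to $a_{j-1}$. In the same way it raises $a_{j-1},\ldots,a_{1-3k}$ in turn, and arrives at $a_{-3k}=g_k$.

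\textbf{Step 2: down through the cells.} The links from $g_k$ and from each $p_i$ to the first rail now ascend, and the arcs $(p_i,z_i)$ are not residual. Without any relabeling, the carrier follows the path
$$g_k,\ p_k,\ x_k,\ g_{k-1},\ \ldots,\ g_1,\ p_1,\ x_1,\ g_0,\ b_1,\ \ldots,\ b_j.$$
Every arc $(p_i,x_i)$ now carries $X$ units.

\textbf{Step 3: up the second rail.} The carrier saturates $(b_j,t'_j)$, which reduces it to $X-\epsilon$. It raises $b_j,\ldots,b_1$ and arrives at $g_0$.

\textbf{Step 4: doubling.} We show by induction that, for $1\leq i\leq k+1$, the carrier arrives at $g_{i-1}$ with $X-\eta$ units, where $\eta=2^{i-1}\epsilon$. At that moment all neighbors of $g_{i-1}$ that lie below it in $d_j$ have been raised, while $g_{i-1}$ and cells $i,\ldots,k$ have not. Step 3 establishes this for $i=1$.

Let $i\leq k$. We measure labels relative to $d_j(g_{i-1})$ and drop the subscript $i$ where no confusion can arise. Then $g_{i-1}$ has label $0$, and all its neighbors, including $x,y,z$, have label $1$. The vertices $p,q,w$ have label $2$. The vertex $g_i$ and the raised rail vertex $a_{2-3i}$ have label $3$. The next twelve pushes are listed below, together with the relabelings that precede them.

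\begin{center}
\begin{tabular}{rllll}
 & tail and its label & head & amount & remark\\ \hline
1 & $g_{i-1}$: $0\to2$ & $x$ & $X-\eta$ & \\
2 & $x$: $1\to3$ & $p$ & $X-\eta$ & $\eta$ units of flow remain on $(p,x)$\\
3 & $p$: $2$ & $y$ & $X-\eta$ & $(p,z)$ is not residual\\
4 & $y$: $1\to3$ & $q$ & $X-\eta$ & \\
5 & $q$: $2\to4$ & $x$ & $X-\eta$ & \\
6 & $x$: $3$ & $p$ & $\eta$ & saturating; the carrier stays at $x$\\
7 & $x$: $3$ & $w$ & $X-2\eta$ & \\
8 & $w$: $2$ & $z$ & $X-2\eta$ & \\
9 & $z$: $1\to3$ & $p$ & $X-2\eta$ & $p$ now holds $X-\eta$\\
10 & $p$: $2\to4$ & $z$ & $X-2\eta$ & saturating; $p$ keeps $\eta$\\
11 & $z$: $3$ & $w$ & $X-2\eta$ & \\
12 & $w$: $2\to4$ & $g_i$ & $X-2\eta$ &
\end{tabular}
\end{center}

At each relabeling in the table, every residual neighbor of the tail has a label one greater than the old label of the tail. Each push uses the first admissible arc in the list of its tail. Pushes 6 and 10 return the flows on the two one-way arcs to zero. The vertex $p_i$ keeps $\eta$ units, both $p_i$ and $w_i$ have been raised, and the carrier reaches $g_i$ with $X-2\eta$ units. This completes the induction.

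\textbf{Step 5: to the sink.} The carrier raises $g_k$, and the labeling is now $d_{j+1}$. It descends the first rail to $a_{j+1}$ with $Y_j-(2^k+1)\epsilon$ units. All of these cross the main tap, whose residual capacity becomes
$$(Y_j-2\epsilon-Y_{j+1})-\bigl(Y_j-(2^k+1)\epsilon\bigr)=(2^k-1)\epsilon-Y_{j+1}>0.$$
The carrier follows the collector to $t$. No active vertex remains, and the phase ends.
\end{proof}

\subsection{Discharging the Cells}

\begin{lem}\label{lem:drain}
After the phase of Lemma \ref{lem:tour}, the run reaches state $j+1$. On the way it performs at least $k/\kappa$ phases that each contain at least $j+1$ nonsaturating pushes.
\end{lem}
\begin{proof}
Write $\epsilon=\epsilon_j$ and $Y'=Y_{j+1}=\epsilon/(2K)$. By Lemma \ref{lem:exact}, the labeling $d_{j+1}$ is exact, and it stays exact during the pushes described below. Global relabeling therefore has no effect. The first admissible arcs lead from each $p_i$ to the first rail, down the rail to $a_{j+1}$, across the main tap while it is residual, and along the collectors to $t$.

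Until the main tap is saturated, every excess is a multiple of $\epsilon$. Indeed, as long as this holds, $\Delta$ is a power of two that is at least $\epsilon$, and so every nonsaturating push moves a multiple of $\epsilon$. Let $S$ be the total excess at the vertices $p_i$ and on the first rail. The residual capacity of the main tap is always $S-Y'$, where $0<Y'<\epsilon$. So the tap can be saturated only when all $S$ units are at $a_{j+1}$. This must happen before the run terminates, and it leaves exactly $Y'$ units there.

From then on, at most one collector vertex has an excess that is not a multiple of $\epsilon$, and that excess is congruent to $-Y'$ modulo $\epsilon$. Pushes preserve this property while $\epsilon$ divides $\Delta$, since each one empties its tail or fills its head to $\Delta$. In turn, the property implies that any positive excess on a collector is at least $\epsilon-Y'>\epsilon/2$, which forces $\Delta\geq\epsilon$. Hence $a_{j+1}$ stays inactive until the collectors are empty and the current phase has ended. The run is then in state $j+1$.

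No flow enters $p_i$ in these phases. It therefore holds $2^{i-1}\epsilon$ units until the first phase in which it is active, and that phase satisfies $\Delta/K<2^{i-1}\epsilon\leq\Delta$. One phase can serve at most $\kappa$ values of $i$ in this way. So at least $k/\kappa$ phases begin with some $p_i$ active.

Fix such a phase and an index $0\leq l\leq j$. Let $W$ consist of $p_1,\ldots,p_k$ and the vertices $a_i$ with $-3k<i\leq l$. The only arc on which flow leaves $W$ is $(a_l,a_{l+1})$. A push inside $W$ is nonsaturating and leaves its head active. So $W$ contains an active vertex until there is a push on $(a_l,a_{l+1})$, and the phase cannot end before then. This gives $j+1$ nonsaturating pushes.
\end{proof}

Applying Lemmas \ref{lem:tour} and \ref{lem:drain} for $j=1,\ldots,k$ proves the lower bound.

\begin{thm}\label{thm:lower}
Let $k\geq2$ and $K=2^\kappa$. The network $G_k$ has $14k+7$ vertices, degree at most five, and integer capacities of $O(k^2+k\kappa)$ bits. With the given adjacency lists, every $K$-scaling run on $G_k$ has at least $k^2/\kappa$ phases and makes at least $k^3/(2\kappa)$ nonsaturating pushes.
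\end{thm}

Taking $K=2$ and comparing with Theorem \ref{thm:upper}, we obtain the following.

\begin{corr}\label{cor:tight}
Fix $\epsilon>0$, and let $5n\leq m\leq n^{2-\epsilon}$. Over all networks with at most $n$ vertices and $m$ arcs, and all orders of their adjacency lists, the worst case of Algorithm \ref{alg:es} with exact initial labels is $\Theta(n^2)$ phases and $\Theta(n^3)$ pushes.
\end{corr}

The corollary holds for both rules in line 3, by the first part of our last statement.

\begin{corr}\label{cor:variants}
On $G_k$ with $K=2$, exact initial labels, and the given adjacency lists, Algorithm \ref{alg:es} has $\Omega(n^2)$ phases and $\sum_i|V_A^i|=\Omega(n^2)$ under either rule in line 3. This remains true if the labels are recomputed after every phase and every vertex that begins a phase active must be discharged completely.
\end{corr}
\begin{proof}
When $K=2$, each phase in Lemma \ref{lem:drain} begins with exactly one active vertex $p_i$. When $i=2$, the vertex $t'_j$ is active too, and its path to $t$ shares no internal vertex with that of $p_2$. Each of these excesses passes through empty vertices and reaches $t$ within the phase, except for the $Y_{j+1}$ units left at $a_{j+1}$. So in the first $k$ rounds, $\emax$ is a power of two at the start of every phase, and the two rules in line 3 coincide.

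In these phases and in those of Lemma \ref{lem:tour}, every vertex that begins the phase active stays active until it is emptied, and it ends the phase empty. Also, the labeling is exact at the end of every phase. Neither modification changes the first $k$ rounds.
\end{proof}

The function $\gamma$ takes only $O(n)$ values on $G_k$. When $K=2$, all but $O(n)$ of the phases therefore have no arc with $\Delta/4\leq\gamma(u,v)\leq2\Delta$. This is why the active vertices cannot be charged to arcs of medium capacity.

\section{Conclusion}
Once empty phases are skipped, Excess-Scaling is strongly polynomial, and its worst case is cubic whenever $5n\leq m\leq n^{2-\epsilon}$. On sparse networks this is worse than the $O(n^2m^{1/2})$ bound for the highest-label rule \cite{cm89}, which ignores the sizes of the excesses. On dense networks it is within a logarithmic factor of that bound.

Two questions remain. First, when $m=\Theta(n^2)$ we know only that the worst-case number of phases lies between $\Omega(n^2)$ and $O(n^2\log n)$. Second, our lower bound depends on the order of the adjacency lists. We do not know whether random lists, or some other rule for choosing among admissible arcs, would give a nearly linear number of phases on sparse networks.

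\end{document}
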